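# A Short Proof of Glover's Relaxation Theorem for Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

A hyperplane that discriminates between two groups of points can be judged by how many points it misclassifies or by the sum of their deviations. The first criterion leads to an integer program (IP) containing a large constant $U$, and the second to the "Min Sum" linear program (LP). Linear models of this kind were developed by Freed and Glover (1981). Glover (1990) supplied a normalization that excludes the null weighting.

Glover (1993, Theorem 5) showed that this normalization also ties the two criteria together, provided the groups have a meaningful separation in the sense defined below. For all sufficiently large $U$, the IP minimizes the number of misclassifications among such separations, and the Min Sum LP is its continuous relaxation. His proof obtains a first threshold for $U$ by way of auxiliary problems indexed by the subsets of the data. It then raises the threshold by an unspecified amount to accommodate the LP.

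Related arguments occur in work on support vector machines. Choi, Cepeda, Gómez, and Han (2025, Section 2.1) observe that the relaxation of the integer model of Brooks (2011) becomes the hinge loss model when the constant is large. They also exhibit a fractional solution of small cost, using the null weighting that is excluded here. Bounding variables by the cost of a feasible solution is a standard way to choose such constants (see Burgard, Pinheiro, and Schmidt, 2023, Lemma 1; and Baldomero-Naranjo, Martínez-Merino, and Rodríguez-Chía, 2024, Section 3.1).

This note proves Glover's theorem in full from a single fractional solution of cost at most 1. Rounding this solution up solves the IP, and comparing costs with it identifies the relaxation. No theorem of linear programming is required.

## THE LP AND IP DISCRIMINANT MODELS

The data are row vectors $A_i$, $i\in G=G_1\cup G_2$, where the disjoint index sets $G_1$ and $G_2$ have $n_1\ge1$ and $n_2\ge1$ elements. A hyperplane is specified by a weight vector $x$ and a scalar $b$, both unrestricted in sign. Put

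$$d_i=b-A_ix\quad(i\in G_1),\qquad d_i=A_ix-b\quad(i\in G_2).$$

The *external deviation* of point $i$ is $e_i(x,b)=\max(0,-d_i)$, and the point is *misclassified* if this is positive. As in Glover's models, points on the hyperplane are not counted as errors.

A hyperplane is a *meaningful separation* if $n_2\sum_{G_1}d_i+n_1\sum_{G_2}d_i>0$. The terms in $b$ cancel from this sum, leaving the left side of Glover's normalization

$$\Big(-n_2\sum_{i\in G_1}A_i+n_1\sum_{i\in G_2}A_i\Big)x=1. \tag{N}$$

The meaningful separations are therefore exactly the positive multiples of the pairs $(x,b)$ satisfying (N). Positive scaling does not change which points are misclassified.

The Min Sum LP is

$$\text{Minimize }\sum_{i\in G}\alpha_i\quad\text{subject to (N)},\quad \beta_i=d_i+\alpha_i\ge0,\quad \alpha_i\ge0\quad(i\in G).$$

For $U>0$, the IP is

$$\text{Minimize }\sum_{i\in G}z_i\quad\text{subject to (N)},\quad \beta_i=d_i+Uz_i\ge0,\quad z_i\in\{0,1\}\quad(i\in G).$$

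Its *continuous relaxation* allows $0\le z_i\le1$.

The slack variables $\beta_i$ are determined by the other variables and can be omitted. Substitute $\alpha_i=Uz_i$ in the LP and divide its objective by $U$. All three problems then take the form

$$\text{Minimize }\sum_{i\in G}z_i\quad\text{subject to (N)},\quad z_i\ge e_i(x,b)/U\quad(i\in G). \tag{1}$$

The LP is (1) itself, the continuous relaxation adds $z_i\le1$, and the IP adds $z_i\in\{0,1\}$. We call $\sum z_i$ the *cost* of a solution.

## THE CHOICE OF THRESHOLD

Glover's first threshold is the *largest* external deviation of a normalized hyperplane with the fewest misclassifications. An example shows why his proof must go on to raise it.

Let Group 1 consist of the numbers $0,0,1,6$ and Group 2 of the numbers $-1,-1,-1,2,10$. Then (N) reads $x=1$, and Table 1 lists the outcomes.

**Table 1. Misclassifications as a Function of $b$**

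| $b$ | $(-\infty,-1]$ | $(-1,0)$ | $[0,1)$ | $[1,2]$ | $(2,6)$ | $[6,10]$ | $(10,\infty)$ |
|---|---|---|---|---|---|---|---|
| Number | 4 | 7 | 5 | 4 | 5 | 4 | 5 |

The choice $b=1$ attains the minimum, with deviations $5,2,2,2$, so $U=5$ suffices for the IP. The sum of deviations, however, is convex in $b$, with slope $-1$ on $(-1,0)$ and slope $1$ on $(0,1)$. Its only minimizer is $b=0$, where one deviation equals 6. With $U=5$, the bounds $z_i\le1$ exclude the LP optimum.

We retain Glover's hyperplane and use the *sum* of its deviations as the threshold.

## THE LINK BETWEEN THE TWO MODELS

### Theorem (Glover, 1993)

Suppose a meaningful separation exists, and let $m$ be the least number of points misclassified by any meaningful separation. There is a finite $U^*>0$ such that the following hold for every $U\ge U^*$.

**(a)** The IP has optimal value $m$. In each optimal solution, $z_i=1$ exactly for the misclassified points.

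**(b)** Under the scaling $\alpha_i=Uz_i$, every feasible solution of the IP is feasible for the Min Sum LP. The LP has the same optimal solutions as the continuous relaxation, and $U$ times its optimal value.

*Proof.* The minimum $m$ exists because it is taken over a nonempty set of nonnegative integers. Choose $(x^*,b^*)$ attaining it and satisfying (N), and write $e_i^*=e_i(x^*,b^*)$. Let $U^*$ be any positive number with

$$U^*\ge\sum_{i\in G}e_i^*.$$

For $U\ge U^*$, put $z_i^*=e_i^*/U$. Then $(x^*,b^*,z^*)$ is feasible for (1) and has cost at most 1. In particular, every $z_i^*$ lies in $[0,1]$.

(a) Rounding $z^*$ up gives a feasible IP solution of cost $m$. In any feasible IP solution, (1) forces $z_i=1$ at each misclassified point, and there are at least $m$ such points. Hence the optimal cost is $m$, and an optimal solution has no other $z_i$ equal to 1.

(b) The feasibility assertion is immediate from (1). Passing from the LP to the continuous relaxation removes only solutions with some $z_i>1$. These have cost greater than 1, so they are strictly worse than $(x^*,b^*,z^*)$, which is retained. Removing them changes neither the optimal cost nor the set of optimal solutions. ∎

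Part (a) is the precise form of Glover's requirement that the IP minimize the number of misclassified points, and part (b) is his assertion that the relaxation is valid. Both hold for every $U\ge U^*$, as in his theorem. In the example, we may take $U^*=11$.

## INDIVIDUAL CONSTANTS AND WEIGHTS

Glover follows his theorem with remarks on separate constants $U_i$, misclassification penalties, and other positive weights in the LP objective. The same argument covers these cases.

Assume a meaningful separation exists, and give each point a misclassification penalty $c_i>0$. The total penalty takes only finitely many values, so some $(x^*,b^*)$ satisfying (N) attains the least total $M$ among meaningful separations. Let $e_i^*$ be its external deviations.

Given constants $U_i>0$, the *weighted IP* uses $U_iz_i$ in place of $Uz_i$ and minimizes $\sum c_iz_i$. The *weighted LP* has the Min Sum constraints and minimizes $\sum c_i\alpha_i/U_i$. Under $\alpha_i=U_iz_i$, each feasible solution of the former is feasible for the latter, with the same objective value.

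### Proposition

In this setting, if $U_i\ge e_i^*$ for all $i$, the weighted IP has optimal value $M$, and its optimal solutions have $z_i=1$ exactly for the misclassified points. If the stronger condition

$$\sum_{i\in G}c_ie_i^*/U_i\le\min_{i\in G}c_i \tag{2}$$

holds, then the weighted LP also has the same optimal value and optimal solutions as the continuous relaxation of the weighted IP.

*Proof.* Put $z_i^*=e_i^*/U_i\in[0,1]$. Rounding up gives a feasible solution of the weighted IP with value $M$. Every feasible solution of that IP pays at least $M$ for its misclassified points, and pays more if any other $z_i$ equals 1. This proves the first assertion.

Under (2), a solution of the weighted LP with some $z_i>1$ has value greater than $\min_j c_j$. It is thus strictly worse than $(x^*,b^*,z^*)$, which satisfies all the upper bounds. This proves the second assertion. ∎

Given any weights $h_i>0$, set $U_i=tc_i/h_i$, where $t>0$ and $t\ge\sum h_ie_i^*/\min_j c_j$. Then (2) holds and the weighted LP minimizes $\frac1t\sum h_i\alpha_i$. Up to a positive factor, every positively weighted sum of deviations therefore arises from relaxing an exact IP model.

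## CONCLUSIONS

When a meaningful separation exists, both parts of Glover's theorem follow from one normalized hyperplane with the fewest misclassifications. Choosing this hyperplane directly dispenses with the auxiliary problems over subsets. Omitting the slack variables reduces the forward and reverse adjustments of $\alpha_i$ and $\beta_i$ to rounding and counting. Summing the deviations removes the second choice of threshold, and with it any appeal to the existence of an optimal LP solution.

As in the original proof, the threshold is expressed through an optimal classifier. We make no claim that it can be computed efficiently.

## NOTE

The models, the theorem, the scaling $\alpha_i=Uz_i$, and the idea of reading a threshold from an optimal classifier are Glover's. Comparison with a feasible solution is the standard device credited in the opening paragraphs. The simplification consists in making one solution serve both purposes.
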